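\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\ba}{\mathbf a}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[The edge of Wigner-type matrices]{The largest eigenvalues of Wigner-type matrices with comparable variances and arbitrary perturbations}
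\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the top of the spectrum of $W+B$. Here $W$ is a real symmetric random matrix with independent centered entries, uniformly bounded moments, and off-diagonal variances between two positive constants, and $B$ is any deterministic symmetric matrix. No regularity is imposed on the variance profile or on the solution of the Dyson equation. We show that an explicit parameter $\kappa$ tends to zero exactly when the top eigenvector is asymptotically orthogonal to every deterministic direction. In this case we find all limit laws of the largest eigenvalues on the scale $\kappa$. They do not depend on the distribution of the entries, and they are indexed by the decreasing nonnegative sequences with $\sum a_i^3\le1$. The Tracy--Widom law holds under a Lindeberg-type condition. Every law in the family is produced by some sequence of profiles with $B=0$. A fixed continuous positive profile can give any fluctuation scale $N^{-\gamma}$ with $0<\gamma<1/6$, or a top eigenvector with a macroscopic coordinate.
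\end{abstract}

\keywords{Wigner-type matrix, variance profile, edge universality, BBP transition, eigenvector alignment}
\subjclass[2020]{60B20, 15B52}
\maketitle
\tableofcontents

\section{Introduction}

Let $W$ be an $N\times N$ real symmetric random matrix with independent centered entries. If all variances equal one, the largest eigenvalue is close to $2\sqrt N$ and has Tracy--Widom fluctuations on the scale $N^{-1/6}$ \citep{TW,Sosh}. This result has been extended to variance profiles with constant row sums \citep{BEY} and to deformed Wigner matrices \citep{LS15,KY}. \citet{AEKS} proved it for matrices with a general mean, a general profile and even correlated entries. For sparse and banded profiles with constant row sums, see \citet{LZ}.

For a general profile, the resolvent is approximated by the solution $M$ of a Dyson equation. In our normalization, the theorem of \citet{AEKS} assumes that $\|M\|=O(N^{-1/2})$ near the edge. As explained in their Remark 2.3, this does not follow from upper and lower bounds on the variances, and it has to be verified model by model. Profiles with unbounded solutions are given in \citet{AEK}. Without this assumption the largest eigenvalue is understood to first order \citep{BBvH,BCSvH,DGH}. To our knowledge, its limit law has been found only in special models.

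The best known of these models is the transition of \citet{BBP}, in which a finite-rank perturbation pulls eigenvalues out of the bulk. Its critical laws for real Gaussian matrices are due to \citet{BV1,BV2}. For recent work on the eigenvectors, and on the law of large numbers for profiles with constant row sums, see \citet{BWZ} and \citet{GHLZ}. In the complex case, determinantal edge processes with infinitely many parameters were constructed by \citet{BP} and \citet{Dim}. A different departure from the Tracy--Widom law was found by \citet{LS16}, who showed that a random diagonal perturbation of a Wigner matrix can partially localize the top eigenvectors.

Our starting point is the paper of \citet{BCH}. They take the profile $f(i/N,j/N)$, where $f$ is merely bounded and Riemann integrable, and add a finite-rank perturbation of strength at least $\sqrt N(\log N)^\xi$. They prove that the outliers have Gaussian fluctuations of order one and that the top eigenvectors are aligned with the planted directions. They also point out that no general theory of the edge exists for inhomogeneous profiles. Two questions arise. For which profiles and perturbations is the top eigenvector aligned with a deterministic direction? And what is the law of the largest eigenvalues when it is not?

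We answer both questions for
\[
A=W+B,
\]
when the off-diagonal variances of $W$ lie between two positive constants and its entries have uniformly bounded moments. The profile may be rough and may depend on $N$ in any way. The deterministic matrix $B$ may have any rank and any norm.

\subsection*{Main contributions:}
The answers are expressed through one positive definite matrix $Q$, a weighted version of $M$ at the edge. Let $\psi_1\ge\psi_2\ge\cdots$ be its eigenvalues and let $\kappa=(\sum\psi_i^3)^{1/3}$. Under the assumptions just stated, we prove the following.
\begin{itemize}
\item Edge fluctuations (Theorems \ref{Th.Limit} and \ref{Th.Edge}). If $\kappa\to0$, the largest eigenvalue fluctuates on the scale $\kappa$, and the joint limit law of the top eigenvalues depends only on the limit of $(\psi_i/\kappa)_i$. The Tracy--Widom law holds whenever $\psi_1/\kappa\to0$.
\item Eigenvector alignment (Theorem \ref{Th.Vector}). The top eigenvector is asymptotically orthogonal to every deterministic direction if and only if $\kappa\to0$. Its mass profile is then deterministic and explicit.
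\item Effects of the profile alone (Corollary \ref{Cor.Twins} and Theorem \ref{Th.Profiles}). With $B=0$, the Tracy--Widom law holds for every block profile whose smallest block grows, however slowly. Other profiles produce all the remaining limit laws. An explicit family of continuous profiles passes from the Tracy--Widom phase to a localized phase, through a critical point with a new exponent.
\item A dimension-free comparison theorem (Theorem \ref{Th.Comparison}). Since $\kappa$ may tend to zero arbitrarily slowly, no estimate may lose a factor $N^\varepsilon$ or $\log N$. We replace local laws for the general matrix by a single resolvent functional that controls its own derivatives.
\end{itemize}

There are limits to what is proved. When $\kappa\not\to0$, we show that the largest eigenvalue lies within $O_p(1)$ of the deterministic edge, but we do not identify its law. We do not treat vanishing variances, correlated entries or internal edges. We also do not prove that distinct parameter sequences give distinct laws.

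Several of our tools are borrowed. The variational formula for the edge is that of \citet{Leh}. Conditioning on everything except a Gaussian component goes back to \citet{Joh}, and was used at the edge by \citet{LY}. Our estimates away from the spectrum follow \citet{KKP} and \citet{HT}, and the symmetrized stability operator is taken from \citet{AEK}. We use the method of characteristics as in \citet{HL} and \citet{vSW}, and the interpolation of entry laws of \citet{KY}. Deducing eigenvector statements from perturbations of the top eigenvalue follows \citet{BCSvH}.

\medskip
\paragraph{\bf Outline:}
Section \ref{sec:setup} contains the model and the results. Section \ref{sec:edge} states the main estimates and deduces the edge theorem from them. Section \ref{sec:vector} treats the eigenvector, and Section \ref{sec:examples} the examples. The limit laws are constructed in Section \ref{sec:GOE}, and the comparison theorem is proved in Section \ref{sec:comparison}. Three technical lemmas are proved in Appendix \ref{app}.

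\section{The Model and the Main Results}\label{sec:setup}

\paragraph{\bf Setup and Assumptions:}
Let $W$ be a real symmetric $N\times N$ matrix whose entries $W_{ij}$, $i\le j$, are independent and centered. Let $B$ be a deterministic real symmetric matrix, and let $A=W+B$. Everything may depend on $N$, except the constants in the following two assumptions, which are in force throughout.

\begin{assumption}[{\bf Comparable variances}]\label{A1}
There are constants $0<c_0\le C_0$ and numbers $s_{ij}=s_{ji}\in[c_0,C_0]$, $1\le i,j\le N$, such that $\E W_{ij}^2=s_{ij}$ for $i\ne j$.
\end{assumption}

\begin{assumption}[{\bf Moments}]\label{A2}
For every $p$ there is a constant $C_p$ such that $\E|W_{ij}|^p\le C_p$ for all $i,j$.
\end{assumption}

The variances of the diagonal entries need not equal $s_{ii}$. Thus $A$, or $-A$, may be the adjacency matrix of any random graph with independent edges whose probabilities are bounded away from $0$ and $1$.

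\medskip
\paragraph{\bf Notation:}
We write $\|\cdot\|_p$ for the unnormalized Schatten norm of a matrix or the $\ell^p$ norm of a vector, and $\|\cdot\|$ for the operator or Euclidean norm. Scalars are identified with multiples of the identity, $\Re X=(X+X^*)/2$, and $\langle x,y\rangle=\sum x_iy_i$. The eigenvalues of a symmetric matrix form the sequence $\bl(X)=(\lambda_1(X)\ge\lambda_2(X)\ge\cdots)$, padded with $-\infty$. Such sequences converge in law in the product space $[-\infty,\infty)^{\mathbb N}$. An event holds with high probability (w.h.p.) if its probability tends to one. The symbols $O_p$ and $o_p$ have their usual meaning, and $c,C$ are positive constants that do not depend on $N$.

\medskip
Put $\cS[X]=\diag\big(\sum_js_{ij}X_{jj}\big)_i$. This operator is symmetric for the trace pairing. It satisfies $\|\cS[X]\|\le C_0\|X\|_1$, and $\cS[X]\succeq c_0\tr X$ if $X\succeq0$. The deterministic edge is
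\begin{equation}\label{eq:Lehner}
E_+=E_+(B)=\min_{Z\succ0}\lambda_1\big(B+Z^{-1}+\cS[Z]\big),
\end{equation}
where $Z$ is real symmetric. By Lemma \ref{Le.Edge} below, there is a unique minimizer $M$, and a unique diagonal matrix $h\succ0$ with
\begin{equation}\label{eq:edge}
B+M^{-1}+\cS[M]=E_+,\qquad \cS[MhM]=h,\qquad \tr MhM=1 .
\end{equation}
The first equation is the Dyson equation, and the second says that its linearization is singular. Define
\[
\Gamma=MhM,\qquad Q=h^{1/2}Mh^{1/2},\qquad \kappa=\|Q\|_3,\qquad \ba_N=\kappa^{-1}(\psi_1,\dots,\psi_N,0,\dots),
\]
where $\psi_1\ge\dots\ge\psi_N>0$ are the eigenvalues of $Q$. It follows from \eqref{eq:edge} that
\[
c_0\preceq h\preceq C_0,\qquad \|M\|_2\asymp1,\qquad \|M\|_3\asymp\kappa,\qquad \psi_1\le\kappa\le C\psi_1^{1/3}.
\]
So $\kappa\le C$, and $\kappa\to0$ if and only if $\|M\|\to0$. If $s_{ij}=1$ and $B=0$, then $E_+=2\sqrt N$ and $\kappa=N^{-1/6}$. The sequence $\ba_N$ belongs to
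\[
\mathcal P=\Big\{\ba:\ a_1\ge a_2\ge\dots\ge0,\ \textstyle\sum_i a_i^3\le1\Big\},
\]
which is compact under coordinatewise convergence.

\subsection{Main Results.}
We first describe the limit laws. Let $\Xi$ be a GOE matrix with $\E\Xi_{ij}^2=1+\delta_{ij}$. For a finite vector $\psi$ with positive entries and $\|\psi\|_2=1$, set
\begin{equation}\label{eq:Hpsi}
H_\psi=\Xi-\diag(1/\psi_i)-\|\psi\|_1 .
\end{equation}

\begin{theorem}[{\bf The limit laws}]\label{Th.Limit}
For every $\ba\in\mathcal P$ there is a random sequence $\Lambda^\ba$ with the following property. Whenever $\|\psi\|_3\to0$ and the decreasing rearrangement of $\psi/\|\psi\|_3$ tends to $\ba$,
\[
\bl\big(H_\psi/\|\psi\|_3\big)\Rightarrow\Lambda^\ba .
\]
The law of $\Lambda^\ba$ is continuous in $\ba$. The variable $\Lambda_1^\ba$ is almost surely finite and its support is unbounded above, so it is not constant.
\end{theorem}

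A constant vector $\psi$ shows that $\Lambda^{\mathbf 0}$ is the GOE Airy point process, whose top point has the Tracy--Widom law. If $\ba$ has $k$ nonzero entries and $\sum a_i^3<1$, we may take all but $k$ entries of $\psi$ to be equal. Then $H_\psi$ is a GOE matrix with $k$ critical spikes, so $\Lambda^\ba$ is an affine image of a process of \citet{BV1,BV2}.

Our main result is that these laws describe every variance profile allowed above.

\begin{theorem}[{\bf Edge fluctuations}]\label{Th.Edge}
Under Assumptions \ref{A1} and \ref{A2}, suppose that $\kappa\to0$ and $\ba_N\to\ba$. Then
\[
\Big(\frac{\lambda_k(A)-E_+}{\kappa}\Big)_{k\ge1}\Rightarrow\Lambda^\ba .
\]
In particular, if $\|M\|/\|M\|_3\to0$, then the limit is the GOE Airy point process.
\end{theorem}

The last statement follows from the first because $\kappa^2\le C\psi_1/\kappa$. By compactness, the condition $\ba_N\to\ba$ always holds along subsequences. The next theorem explains the condition $\kappa\to0$.

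\begin{theorem}[{\bf Eigenvector alignment}]\label{Th.Vector}
Under Assumptions \ref{A1} and \ref{A2}, let $v$ be a unit eigenvector for $\lambda_1(A)$.
\begin{itemize}
\item[(a)] For deterministic symmetric $T$ with $\|T\|\le1$, we have $\langle v,Tv\rangle=\tr T\Gamma+O_p(\kappa)$.
\item[(b)] We have $\sup_{\|e\|=1}\E\langle e,v\rangle^2\to0$ if and only if $\kappa\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
\citet{BCH} view the eigenvector as the function $V_N(x)=\sqrt N\,v_{\lceil Nx\rceil}$ on $[0,1]$. When $\kappa\to0$, part (a) shows that $V_N$ averages to zero against test functions, while $V_N^2$ has the deterministic profile $N\Gamma_{ii}$, $i=\lceil Nx\rceil$.
\end{remark}

The hypotheses of Theorem \ref{Th.Edge} can often be checked without solving \eqref{eq:edge}.

\begin{corollary}[{\bf Profiles without isolated rows}]\label{Cor.Twins}
Under Assumptions \ref{A1} and \ref{A2}, suppose that for some fixed $r$,
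\[
n:=\min_i\#\Big\{j:\ \sum_l(s_{il}-s_{jl})^2\le r^2\Big\}\to\infty .
\]
If $B=0$, then $\bl((A-E_+)/\kappa)$ converges to the GOE Airy point process. If $B$ has rank at most a fixed $k$, then every limit point of $\ba_N$ has at most $k$ nonzero entries.
\end{corollary}

This covers all block profiles whose smallest block size tends to infinity. It also covers $s_{ij}=f(i/N,j/N)$ for positive $f$ that is H\"older continuous with exponent greater than $1/2$. Below this exponent the conclusion can fail.

\begin{theorem}[{\bf Edge laws created by the profile}]\label{Th.Profiles}
Let $B=0$, and let $W$ satisfy Assumption \ref{A2} and have the profile described below.
\begin{itemize}
\item[(a)] For every $\ba\in\mathcal P$ there are profiles with $1/2\le s_{ij}\le5$, $\kappa\to0$ and $\ba_N\to\ba$.
\item[(b)] Fix $1/3<\alpha<1/2$ and $\beta>0$. Let $s_{ij}=f(i/N,j/N)$, where
\[
f(x,y)=\frac1{(1+\beta x^\alpha)(1+\beta y^\alpha)},\qquad\text{and put}\quad \beta_c=\frac{1-\alpha}{1-2\alpha}.
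\]
If $\beta<\beta_c$, then $\kappa\asymp N^{-1/6}$ and $\ba_N\to\mathbf 0$. If $\beta>\beta_c$, then the first coordinate of the top eigenvector satisfies $\liminf\E v_1^2>0$. If $\beta=\beta_c$, then $\kappa\asymp N^{\alpha-1/2}$ and $\ba_N\to\ba$, where $\sum a_i^3=1$ and $a_i$ is proportional to $(i^\alpha-b_\alpha)^{-1}$. Here $b_\alpha$ is the unique zero in $(-\infty,1)$ of
\[
\mathcal Z(b)=\lim_{N\to\infty}\Big(\sum_{i\le N}(i^\alpha-b)^{-2}-\frac{N^{1-2\alpha}}{1-2\alpha}\Big).
\]
\end{itemize}
\end{theorem}

\section{Eigenvalue Fluctuations: Proof of Theorem \ref{Th.Edge}}\label{sec:edge}

The idea is to remove a constant $t$ from every variance. The same matrix $M$ then solves the Dyson equation of the reduced model, at a point where that equation is stable. Restoring the variance by a GOE matrix gives a matrix of the form \eqref{eq:Hpsi}, and a comparison theorem leads back to $A$. We begin with the ingredients.

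\begin{lemma}[{\bf The edge equations}]\label{Le.Edge}
The system \eqref{eq:edge} has exactly one solution $(E_+,M,h)$ with $M\succ0$ and diagonal $h\succ0$. The matrix $M$ is the unique minimizer in \eqref{eq:Lehner}, and $E_+$ is the minimum.
\end{lemma}

\begin{proof}
The function minimized in \eqref{eq:Lehner} is at least $\lambda_N(B)+\max(\|Z^{-1}\|,c_0\tr Z)$, so it has a minimizer $M$. The first-order condition gives a matrix $\Gamma\succeq0$ of trace one, supported on the top eigenspace of $B+M^{-1}+\cS[M]$, with $M^{-1}\Gamma M^{-1}=\cS[\Gamma]$. Put $h=\cS[\Gamma]\succeq c_0$. Then $\Gamma=MhM\succ0$, so the top eigenspace is the whole space and \eqref{eq:edge} holds.

Conversely, any solution of \eqref{eq:edge} satisfies
\[
\tr\big[MhM\,(B+Z^{-1}+\cS[Z])\big]=E_++\tr\big[h(Z-M)Z^{-1}(Z-M)\big]\qquad(Z\succ0).
\]
Hence $M$ is the unique minimizer. Finally, $h$ is unique by the Perron--Frobenius theorem, since the map $h\mapsto\cS[MhM]$ has positive entries.
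\end{proof}

Consider any symmetric profile with $0\le s_{ij}\le C$, and let $L>0$. We call $(\cS,B,w,M)$ \emph{$L$-subcritical} if $w\in\R$, $M\succ0$, and
\[
M^{-1}=w-B-\cS[M],\qquad \|M\|_2\le C,\qquad \|M\|_4\le1/L,\qquad \cS[MhM]\preceq(1-\delta)h
\]
for some diagonal $h$ with $c\preceq h\preceq C$. The constants in the next two lemmas depend on $c$, $C$ and $\delta\in(0,1)$. A complex matrix $X$ is \emph{admissible} if $\Re X^{-1}\succeq(1-\delta/4)M^{-1}$.

\begin{lemma}[{\bf Stability}]\label{Le.Stab}
Let $(\cS,B,w,M)$ be $L$-subcritical.
\begin{itemize}
\item[(a)] Admissible matrices satisfy $\|X\|_p\le C\|M\|_p$ for $1\le p\le\infty$. If $X_1,X_2$ are admissible and $\Omega$ is diagonal, then $\|\Omega\|\le C\|\Omega-\cS[X_1\Omega X_2]\|$.
\item[(b)] There are a constant $\epsilon\in(0,1/4)$ and an analytic solution of $M(y)^{-1}=y-B-\cS[M(y)]$ on $\Re y>w-4\epsilon L$, with $M(\bar y)=M(y)^*$ and
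\[
\Re M(y)^{-1}\succeq(1-\delta/8)M^{-1},\qquad \|M(y)^{-1}-M^{-1}\|\le C|y-w| .
\]
Its trace $m(y)$ satisfies $|m'|\le C$ and $|m'''|\le CL^{-4}$.
\end{itemize}
\end{lemma}

A symmetric matrix with independent centered entries is called \emph{regular} if its diagonal vanishes and its entries are uniformly bounded and satisfy a Poincar\'e inequality with a uniform constant. For $t\in\{0,c_0/2\}$, let $W^{(t)}$ be a regular matrix whose off-diagonal entries have variances $s_{ij}-t$ and the same third moments as those of $W$.

Such a matrix exists. With probability $c_0/(2K^2)$, let the entry be uniform on $[-K,K]$. Otherwise, let it be the sum of a uniform variable on $[-\sqrt{c_0/2},\sqrt{c_0/2}]$ and an independent centered two-point variable, chosen to give the required moments. For a large constant $K$, the resulting law is supported on $[-K,K]$ and has a density bounded above and below there. This implies the Poincar\'e inequality.

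\begin{lemma}[{\bf Subcritical resolvent}]\label{Le.Sub}
Let $(\cS,B,w,M)$ be $L$-subcritical with $L\to\infty$. Let $W$ be regular with this profile, and let $R(y)=(y-B-W)^{-1}$.
\begin{itemize}
\item[(a)] If $\Re y\ge w-3\epsilon L$ and $\eta=\Im y\ge C$, then $\E\|R(y)\|_2^2\le C$ and
\[
\|\E R(y)-M(y)\|_1\le C(\eta^{-2}+L^{-1}\eta^{-1/2}).
\]
\item[(b)] We have $\lambda_1(B+W)\le w-2\epsilon L$ w.h.p., and $\|R(w)\|_4=O_p(1/L)$.
\item[(c)] We have $\sup_{|y-w|\le\epsilon L}|\tr R(y)-m(y)|=o_p(1/L)$.
\item[(d)] We have $\sum_i|R_{ii}(w)-M_{ii}|^2=o_p(1)$.
\end{itemize}
\end{lemma}

An \emph{observable} is a function $\Phi(X)=\varphi(\tr f_1(X),\dots,\tr f_l(X))$ of a symmetric matrix. Here $\varphi:\R^l\to[0,1]$ is smooth with bounded derivatives, and each $f_j$ is a real function of the form
\[
f(\lambda)=\sum_{k=1}^nc_k\log(z_k-\lambda),\qquad z_k\in\C\setminus\R,\qquad\sum_kc_k=0,
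\]
with the principal branch. It is \emph{local} if also $\sum c_kz_k=\sum c_kz_k^2=0$. Two examples of such $f$, both local, are
\begin{equation}\label{eq:kernels}
f_*(\lambda)=\log\frac{(\lambda^2+2)^2}{(\lambda^2+1)(\lambda^2+3)},\qquad
\vartheta(\lambda)=\frac{5\arg(\ii-\lambda)-4\arg(2\ii-\lambda)+\arg(3\ii-\lambda)}{2\pi}.
\end{equation}
Expanding at infinity gives $f_*(\lambda)\asymp(1+\lambda^2)^{-2}$ and $|\vartheta(\lambda)-\one_{\lambda>0}|\le Cf_*(\lambda)$.

\begin{lemma}[{\bf Observables determine the edge}]\label{Le.Transfer}
Let $X_N$ and $Y_N$ be random symmetric matrices. Suppose that $\bl(X_N)\Rightarrow\Lambda$, that $\tr(1+X_N^2)^{-2}$ is tight, and that $\E\Phi(X_N)-\E\Phi(Y_N)\to0$ for every fixed local observable. Then $\bl(Y_N)\Rightarrow\Lambda$.
\end{lemma}

These three lemmas are proved in Appendix \ref{app}. The next two results are proved in Sections \ref{sec:GOE} and \ref{sec:comparison}.

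\begin{lemma}[{\bf Deformed GOE}]\label{Le.GOE}
Let $\psi$ be as in \eqref{eq:Hpsi}, and suppose that $\kappa=\|\psi\|_3$ is smaller than a universal constant $\kappa_0$. Put $\Psi=\diag\psi$, $R(z)=(z-H_\psi)^{-1}$ and $u(z)=\tr R(z)-\|\psi\|_1$. Then $\E|\lambda_1(H_\psi)|\le C\kappa$. Moreover, for $p<\infty$, real vectors $x,y$, and $z/\kappa$ in a compact subset of $\C\setminus\R$,
\[
\|u(z)\|_{L^p}\le C/\kappa,\qquad \|\langle x,(R(z)-\Psi)y\rangle\|_{L^p}\le C\|\Psi x\|\,\|\Psi y\|/\kappa ,
\]
where $C$ depends only on $p$ and the compact set.
\end{lemma}

\begin{theorem}[{\bf Dimension-free comparison}]\label{Th.Comparison}
Let $t\in\{0,c_0/2\}$ and $A^G=B+W^{(t)}+\sqrt t\,\Xi$, with $\Xi$ independent of $W^{(t)}$. Let $\Phi$ be an observable whose points $z_1,\dots,z_n$ are closed under conjugation. It may depend on $N$, provided that $n$, $l$, the $c_k$ and the derivatives of $\varphi$ stay bounded. Let $\mu\in\R^N$ be deterministic with $\|\mu\|\le C$. For a symmetric matrix $X$ with resolvent $R(z)=(z-X)^{-1}$, put
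\[
\Theta(X)=\sum_{k=1}^n\Big(\sum_{a,b}|R_{ab}(z_k)|^4+\sum_a|R_{aa}(z_k)-\mu_a|^2\Big).
\]
If $\Theta(A^G)=o_p(1)$, then $\E\Phi(A)-\E\Phi(A^G)\to0$.
\end{theorem}

\subsection{Proof of Theorem \ref{Th.Edge}}

\paragraph{\bf Step 1: The reduced model.}
Let $t=c_0/2$, $\cS_t[X]=\cS[X]-t\tr X$ and $w=E_+-t\tr M$. By \eqref{eq:edge},
\begin{equation}\label{eq:reduced}
M^{-1}=w-B-\cS_t[M],\qquad \cS_t[MhM]=h-t .
\end{equation}
Since $\|M\|_4\le\|M\|_3\le\kappa/c_0$, the quadruple $(\cS_t,B,w,M)$ is $L$-subcritical with $L=c_0/\kappa$. Let $M(y)$ and $m(y)$ be given by Lemma \ref{Le.Stab}.

\medskip
\paragraph{\bf Step 2: Expansion at the edge.}
Put $\mathcal G(y)=y+t\,m(y)$. We claim that for $|\omega|\le c/\kappa$,
\begin{equation}\label{eq:expansion}
\mathcal G(w+t\omega)=E_++\omega^2\tr\big[Q^3(1+\omega Q)^{-1}\big]+O(\kappa^3).
\end{equation}
Let $y=w+t\omega$ and $\Omega=M(y)^{-1}-M^{-1}$. This matrix is diagonal and $\|\Omega\|\le C|\omega|$. Write
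\begin{equation}\label{eq:remainder}
(M^{-1}+\Omega)^{-1}=M-M\Omega M+\mathcal R(\Omega),\qquad \mathcal R(\Omega)=\sum_{k\ge2}M(-\Omega M)^k .
\end{equation}
On the ball $\|\Omega\|\le c/\kappa$, H\"older's inequality gives $\|\mathcal R(\Omega)\|_1\le C\kappa$. It also shows that $\mathcal R$ is $C\kappa^2$-Lipschitz there, from the operator norm to the trace norm.

The Dyson equation reads $\Omega=t\omega-\cS_t[M(y)-M]$. Together with \eqref{eq:reduced}, it gives
\[
(\Omega-\omega h)-\cS_t[M(\Omega-\omega h)M]=-\cS_t[\mathcal R(\Omega)].
\]
Hence $\|\Omega-\omega h\|\le C\kappa$ by Lemma \ref{Le.Stab}(a). The Dyson equation can also be written as $\Omega=\mathcal G(y)-E_+-\cS[M(y)-M]$. Multiply it by $\Gamma$ and take the trace. Since $\cS[\Gamma]=h$, the linear terms cancel, and
\[
\mathcal G(y)-E_+=\tr h\mathcal R(\Omega)=\tr h\mathcal R(\omega h)+O(\kappa^3).
\]
This is \eqref{eq:expansion}.

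\medskip
\paragraph{\bf Step 3: Restoring the Gaussian component.}
Let $\widehat A=B+W^{(t)}$, $\widehat R(y)=(y-\widehat A)^{-1}$ and $\widehat{\mathcal G}(y)=y+t\tr\widehat R(y)$. Elements of $\mathcal P$ satisfy $a_i\le i^{-1/3}$, so the power sums $\sum_i a_i^k$, $k\ge4$, are continuous on $\mathcal P$. By \eqref{eq:expansion} and Lemma \ref{Le.Sub}(b),(c),
\begin{equation}\label{eq:Glimit}
\kappa^{-1}\big(\widehat{\mathcal G}(w+t\xi/\kappa)-E_+\big)\to\xi^2+\sum_{k\ge4}(-\xi)^{k-1}\sum_ia_i^k
\end{equation}
in probability, uniformly on a complex disc around $\xi=0$.

The function $\widehat{\mathcal G}$ is strictly convex on $(\lambda_1(\widehat A),\infty)$. Let $\widehat w$ be its minimizer and $\widehat E$ its minimum. By \eqref{eq:Glimit}, $\widehat w=w+o_p(1/\kappa)$ and $\widehat E=E_++o_p(\kappa)$. Let $\widehat\psi$ be the decreasing vector of eigenvalues of $\sqrt t\,\widehat R(\widehat w)$. The equation $\widehat{\mathcal G}'(\widehat w)=0$ says that $\|\widehat\psi\|_2=1$. The higher Taylor coefficients at $\widehat w$ converge by \eqref{eq:Glimit}, so in probability
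\[
\sum_i(\sqrt t\,\widehat\psi_i/\kappa)^3\to1,\qquad \sum_i(\sqrt t\,\widehat\psi_i/\kappa)^k\to\sum_ia_i^k\quad(k\ge4).
\]
The power sums separate the points of the compact set $\mathcal P$. Therefore $\sqrt t\,\|\widehat\psi\|_3/\kappa\to1$ and $\widehat\psi/\|\widehat\psi\|_3\to\ba$ in probability.

Now condition on $\widehat A$ and pass to its eigenbasis. By orthogonal invariance, $A^G=\widehat A+\sqrt t\,\Xi$ has the law of $\widehat E+\sqrt t\,H_{\widehat\psi}$. Theorem \ref{Th.Limit} shows that $X_N=(A^G-E_+)/\kappa$ satisfies $\bl(X_N)\Rightarrow\Lambda^\ba$. The bound on $u$ in Lemma \ref{Le.GOE} shows that $\tr(1+X_N^2)^{-1}$ is tight.

\medskip
\paragraph{\bf Step 4: Comparison.}
Fix $\zeta\notin\R$. Let $P=\widehat R(\widehat w)$ and $\Delta=(E_++\kappa\zeta-A^G)^{-1}-P$. We have
\[
\sum_{a,b}|P_{ab}|^4\le\sum_a\|Pe_a\|^4\le\|P\|_4^4=O_p(\kappa^4).
\]
Lemma \ref{Le.GOE}, applied conditionally on $\widehat A$, therefore gives
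\[
\sum_{a,b}|\Delta_{ab}|^4=O_p(\kappa^4),\qquad\sum_a|\Delta_{aa}|^2=O_p(\kappa^2).
\]
Also $\|P-\widehat R(w)\|_2\le|\widehat w-w|\,\|P\|_4\|\widehat R(w)\|_4=o_p(1)$. With Lemma \ref{Le.Sub}(d), this shows that $\Theta(A^G)=o_p(1)$ for $\mu_a=M_{aa}$ and any fixed number of points $E_++\kappa\zeta_k$. Theorem \ref{Th.Comparison} and Lemma \ref{Le.Transfer} complete the proof. \qed

\section{Eigenvector alignment: Proof of Theorem \ref{Th.Vector}}\label{sec:vector}

We first locate the largest eigenvalue without any assumption on $\kappa$.

\begin{lemma}\label{Le.Tight}
Under Assumptions \ref{A1} and \ref{A2}, $\lambda_1(A)=E_++O_p(\kappa)$.
\end{lemma}

\begin{proof}
We may pass to subsequences. By Theorem \ref{Th.Edge}, it remains to treat the case $\kappa\ge c$, in which $\psi_1\ge c$. It suffices to show that $|\lambda_1(A)-E_+|\le Cx_0^6$ w.h.p., for every sequence $x_0\to\infty$.

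Since $\int_0^\infty x\psi_i^4(1+x\psi_i)^{-4}dx=\psi_i^2/6$, there is $x\in[x_0,x_0^2]$ such that
\[
Z=(M^{-1}+xh)^{-1}=h^{-1/2}Q(1+xQ)^{-1}h^{-1/2}
\]
satisfies $x^2\|Z\|_4^4\le C/\log x_0$. Put $L=1/\|Z\|_4$. Then $\|Z\|\asymp1/x$ and $\sqrt x\ll L\le Cx$. Let
\[
\widetilde B=E_+-Z^{-1}-\cS[Z]=B-xh+\cS[M-Z].
\]
Since $0\preceq M-Z\preceq x\Gamma$, we have $\|\widetilde B-B\|\le Cx$. The matrix $\Gamma-ZhZ$ is positive semidefinite and has trace at least $c$, so $\cS[ZhZ]\preceq h-c$. Thus $(\cS,\widetilde B,E_+,Z)$ is $L$-subcritical.

Let $R$ be the resolvent of $\widetilde B+W^{(0)}$. Let $z=E_++L\zeta$ or $z=E_++x\zeta$, with $\zeta\notin\R$ fixed. Then $|z-\lambda|\ge c|E_+-\lambda|$ for real $\lambda$, so Lemma \ref{Le.Sub}(b) gives
\[
\|R(z)\|_4=O_p(1/L),\qquad\|R(z)-R(E_+)\|_2=O_p(x/L^2)=o_p(1).
\]
By Lemma \ref{Le.Sub}(d), Theorem \ref{Th.Comparison} applies at such points, with $t=0$. Apply Lemma \ref{Le.Transfer} along subsequences to $(\widetilde B+W^{(0)}-E_+)/L$. By Lemma \ref{Le.Sub}(b), we get $\lambda_1(\widetilde B+W)\le E_+$ w.h.p.

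For the lower bound, let $y=E_++\ii\eta$ with $\eta=\sigma x$. If the constant $\sigma$ is small, the solution in Lemma \ref{Le.Stab}(b) is within $C\eta\|Z\|^2\le\|Z\|/2$ of $Z$. Let $e$ be a top eigenvector of $Z$. The error in Lemma \ref{Le.Sub}(a) is $o(1/x)$, so $|\E\langle e,R(y)e\rangle|\ge c/x$. The variance of $\langle e,R(y)e\rangle$ is $O(x^{-4})$ by the Poincar\'e inequality. Hence, w.h.p.,
\[
\eta^4\|R(y)\|_4^4\ge c,\qquad\eta^2\|R(y)\|_2^2\le Cx^3 .
\]
These two quantities are comparable to the traces of $f_*(\lambda)$ and of $\log\frac{\lambda^2+2}{\lambda^2+1}$, evaluated at the matrix centered at $E_+$ and divided by $\eta$. By Theorem \ref{Th.Comparison}, both bounds hold w.h.p.\ for $\widetilde B+W$, with other constants. Its resolvent then satisfies $\|R\|^2\ge\|R\|_4^4/\|R\|_2^2\ge cx^{-5}$. So $\lambda_1(\widetilde B+W)\ge E_+-Cx^{5/2}$ w.h.p., which completes the proof.
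\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Vector} (a)]
By \eqref{eq:reduced} and Lemma \ref{Le.Stab}(a), there is a real diagonal $D$ with $\|D\|\le C$ and $D=\cS_t[M(T+D)M]$. Then $\cS[M(T+D)M]-D$ is a scalar. Pairing with $\Gamma$ shows that this scalar is $\tr T\Gamma$. Let $x=c/\kappa$ and $Z=(M^{-1}-x(T+D))^{-1}\succ0$. By \eqref{eq:remainder},
\[
B+xT+Z^{-1}+\cS[Z]=E_++x\tr T\Gamma+O(\kappa).
\]
So $E_+(B+xT)\le E_++x\tr T\Gamma+C$. Lemma \ref{Le.Tight}, applied to $A$ and to $A+xT$, gives
\[
x\langle v,Tv\rangle\le\lambda_1(A+xT)-\lambda_1(A)\le x\tr T\Gamma+O_p(1).
\]
The same bound for $-T$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Vector} (b)]
If $\kappa\to0$, apply (a) to rank-one projections and use $\|\Gamma\|\le C\kappa^2$.

Suppose now that $\kappa\ge c$ along a subsequence. Lemma \ref{Le.Tight} holds for every sequence of models. Hence there is $K$ such that $\Pb(|\lambda_1(W+B)-E_+(B)|>K)\le1/4$ for all $B$ and all large $N$.

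Let $P$ be the spectral projection of $Q$ on $(\sigma,\infty)$, where $0<\sigma<\psi_1$. Put $\Pi=h^{1/2}Ph^{1/2}$ and, for $0<x<1/\sigma$,
\[
Z=h^{-1/2}\big(Q^{-1}-x(1-P)\big)^{-1}h^{-1/2}.
\]
Then $Z-M\preceq\frac x{1-x\sigma}(\Gamma-h^{-1/2}Q^2Ph^{-1/2})$. Since $\psi_1\ge c$, there is a constant $c_1>0$ such that $\cS[Z-M]\preceq xh-c_1x$ whenever $x\sigma$ is small enough. It follows that
\[
B-x\Pi+Z^{-1}+\cS[Z]=E_+-xh+\cS[Z-M]\preceq E_+-c_1x .
\]
Choose $x=3K/c_1$, and then a small constant $\sigma$. With probability at least $1/2$,
\begin{equation}\label{eq:aligned}
x\langle v,\Pi v\rangle\ge\lambda_1(A)-\lambda_1(A-x\Pi)\ge K .
\end{equation}
The matrix $\Pi$ has norm at most $C_0$ and rank at most $C/\sigma^2$. So one of its unit eigenvectors $e$ satisfies $\E\langle e,v\rangle^2\ge c$.
\end{proof}

\section{Examples: Proofs of Corollary \ref{Cor.Twins} and Theorem \ref{Th.Profiles}}\label{sec:examples}

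\begin{proof}[Proof of Corollary \ref{Cor.Twins}]
Write $M^{-1}=D-B$, where $D=E_+-\cS[M]$ is diagonal, and let $k\ge0$ bound the rank of $B$. By Weyl's inequality, some $D_{ii}$ is at most $1/\lambda_{k+1}(M)$. There are $n$ indices $j$ with $|D_{jj}-D_{ii}|\le r\|M\|_2\le C$, and for these $D_{jj}\le C/\lambda_{k+1}(M)$. Weyl's inequality now gives $\lambda_{n-k}(M)\ge c\lambda_{k+1}(M)$. Since $\psi_i\asymp\lambda_i(M)$, we obtain $(\psi_{k+1}/\kappa)^3\le C/(n-k)\to0$. For $k=0$, Theorem \ref{Th.Edge} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Profiles}]
Let $p\in(0,\infty)^N$ satisfy $\|p\|_2=1$, let $E>0$, and put
\begin{equation}\label{eq:rankone}
g_i=\frac E{1/p_i+\|p\|_1},\qquad s_{ij}=g_ig_j .
\end{equation}
Then \eqref{eq:edge} holds with $B=0$, $E_+=E$, $M=\diag(p_i/g_i)$ and $h$ proportional to $\diag(g_i)$. If $g_i\asymp1$, Lemma \ref{Le.Edge} shows that $Q=\tau\diag(p_i)$ with $\tau\asymp1$.

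(a) Let $k=\lfloor\log N\rfloor$, and define $\sigma$ by $N\sigma^3=1-\sum_ia_i^3+1/k$. Take $p$ proportional to
\begin{equation}\label{eq:approx}
(a_1\vee\sigma,\dots,a_k\vee\sigma,\sigma,\dots,\sigma)\in\R^N .
\end{equation}
The $\ell^3$ norm of this vector tends to one, and its $\ell^2$ norm is $(1+o(1))\sigma\sqrt N\to\infty$. Hence $\|p\|_3\to0$, $p/\|p\|_3\to\ba$ and $p_i\ge(1-o(1))N^{-1/2}$. With $E=2\sqrt N$ we get $1-o(1)\le g_i\le2+o(1)$.

(b) For $b<1$ and $j=1,2$, put
\[
\Sigma_j=N^{j\alpha-1}\sum_{i\le N}(i^\alpha-b)^{-j},\qquad p_i=\frac{N^{\alpha-1/2}}{\sqrt{\Sigma_2}\,(i^\alpha-b)} .
\]
Then $\|p\|_2=1$, and \eqref{eq:rankone} gives $g_i=(1+\beta(i/N)^\alpha)^{-1}$ for a suitable $E$ provided that
\begin{equation}\label{eq:b}
(1/\beta+bN^{-\alpha})\Sigma_2-\Sigma_1=0 .
\end{equation}
In each case we find a solution by the intermediate value theorem.

Let $\beta<\beta_c$ and $b=-\sigma N^\alpha$ with $\sigma>0$. The left side of \eqref{eq:b} tends to
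\[
(1/\beta-\sigma)\int_0^1(x^\alpha+\sigma)^{-2}dx-\int_0^1(x^\alpha+\sigma)^{-1}dx .
\]
This is positive for small $\sigma$ and negative for $\sigma=1/\beta$. So there is a solution with $\sigma\asymp1$, and then $p_i\asymp N^{-1/2}$.

Let $\beta>\beta_c$ and $b=1-\sigma N^{\alpha-1/2}$. Then $\Sigma_1\to(1-\alpha)^{-1}$ and $\Sigma_2\to(1-2\alpha)^{-1}+\sigma^{-2}$. So there is a solution with $p_1^2\to1-\beta_c/\beta$ and $p_2\to0$. The matrix $\Pi$ in \eqref{eq:aligned} is then supported on the first coordinate.

Let $\beta=\beta_c$. Locally uniformly in $b<1$,
\[
\Sigma_1=\frac1{1-\alpha}+O(N^{-\alpha}),\qquad\Sigma_2=\frac1{1-2\alpha}+N^{2\alpha-1}(\mathcal Z(b)+o(1)).
\]
Since $\alpha>1/3$, the limit defining $\mathcal Z$ exists and $N^{-\alpha}=o(N^{2\alpha-1})$. So \eqref{eq:b} becomes $\mathcal Z(b)+o(1)=0$. The function $\mathcal Z$ increases strictly from $-\infty$ to $\infty$. Hence there are solutions $b\to b_\alpha$, which gives the claim.
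\end{proof}

\section{The deformed GOE and Proof of Theorem \ref{Th.Limit}}\label{sec:GOE}

In this section $H=H_\psi$ and $\kappa=\|\psi\|_3\le\kappa_0$.

\begin{proof}[Proof of Lemma \ref{Le.GOE}]
\textbf{Step 1: One characteristic.}
Fix $1\le r\le\kappa^{-2}/2$, and put
\[
\omega=\frac{re^{\ii\pi/4}}\kappa,\quad z_0=\omega-\|\psi\|_1,\quad g_0=\sum_i\frac{\psi_i}{1+\omega\psi_i},\quad z_*=z_0+g_0=\sum_i\frac{\omega^2\psi_i^3}{1+\omega\psi_i}.
\]
The terms of the last sum have arguments in $[\pi/4,\pi/2]$. With $\eta=\Im z_*$, $\gamma=-\Im g_0$ and $\nu=\eta\gamma$, it follows that
\[
c\kappa r\le\eta\asymp|z_*|\le\kappa r^2,\qquad\gamma\asymp r/\kappa,\qquad cr^2\le\nu\le r^3 .
\]
Replace $\Xi$ in \eqref{eq:Hpsi} by a symmetric matrix Brownian motion $\Xi_t$, and call the result $H_t$. Let $R_t=(z_t-H_t)^{-1}$, where $\dot z_t=g_t:=\tr R_t$. By It\^o's formula,
\begin{equation}\label{eq:Ito}
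dR_t=R_t\,d\Xi_t\,R_t+R_t^3\,dt .
\end{equation}
Let $\tau\le1$ be the first time at which $|g_t-g_0|=\gamma/2$ or $|z_t-z_0-tg_0|=\eta/2$, with $\tau=1$ if there is none. Write $\eta_t=\Im z_t$ and $\bar\eta_t=\eta+(1-t)\gamma$. Up to time $\tau$ we have $\eta_t\asymp\bar\eta_t$ and $\tr|R_t|^2\asymp\gamma/\bar\eta_t$.

The usual bound $\tr|R_t|^4\le\eta_t^{-2}\tr|R_t|^2$ would lose a factor $\log(1/\kappa)$. To avoid this, we follow
\[
J_t=\eta_t^2\big(\tr|R_t|^2-\tr R_t^2\big)=2\ii\eta_t^3\tr R_t|R_t|^2,\qquad\Re J_t=2\eta_t^4\tr|R_t|^4 .
\]
Initially $|J_0|\asymp\sum_i|\omega\psi_i/(1+\omega\psi_i)|^3$, which lies between $c$ and $C\nu$. From \eqref{eq:Ito} and $\dot\eta_t=-\eta_t\tr|R_t|^2$,
\begin{equation}\label{eq:J}
dJ_t=-\eta_t^{-2}J_t^2\,dt+O(\eta_t^{-2}|J_t|)\,dt+d\mathcal M_t,\qquad d\langle\mathcal M\rangle_t\le C\eta_t^{-2}|J_t|\,dt,
\end{equation}
where $\mathcal M$ is a martingale. The first term decreases $|J_t|$, because $\Re J_t\ge0$. Also $\int_0^1\bar\eta_t^{-2}dt\le1/\nu$. It\^o's formula for $(1+|J|^2)^p$ and Gronwall's inequality give $\|J_{t\wedge\tau}\|_{L^p}\le C\nu$.

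Now use $\tr|R_t|^4\le|J_t|\eta_t^{-4}$ and $(\tr|R_t|^3)^2\le\tr|R_t|^2\tr|R_t|^4$ in the trace of \eqref{eq:Ito}. The Burkholder and Minkowski inequalities give
\[
\|g_{t\wedge\tau}-g_0\|_{L^p}\le C\Big(\int_0^t\nu\bar\eta_s^{-4}ds\Big)^{1/2}+C\int_0^t(\gamma\nu)^{1/2}\bar\eta_s^{-5/2}ds\le C\eta^{1/2}\bar\eta_t^{-3/2}.
\]
The right side is at most $C\gamma/\nu$, and its integral over $[0,1]$ is at most $C\eta/\nu$. Hence $\Pb(\tau<1)\le C_p\nu^{-p}$ for every $p$.

By \eqref{eq:J}, the process $\int_0^{t\wedge\tau}\one_{|J|\le1}\,dJ$ has total drift and quadratic variation at most $C/\nu$. If $\tau=1$ and $|J_1|<\frac12\min(|J_0|,1)$, this process has an increment of size at least $c$. That event has probability at most $C_p\nu^{-p}$. Outside these two events, $c\le|J_1|\le C\eta\nu\|R_1\|$. We conclude that, with probability at least $1-C_pr^{-p}$,
\begin{equation}\label{eq:good}
\|R(z_*)\|_2^2\asymp\nu/\eta^2,\qquad|u(z_*)|\le Cr/\kappa,\qquad\lambda_1(H)\ge-C\kappa r^5 .
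\end{equation}

\textbf{Step 2: The trace and the top eigenvalue.}
For $z$ as in the lemma and real $\lambda$,
\begin{equation}\label{eq:Harnack}
cr^{-2}|z_*-\lambda|\le|z-\lambda|\le C|z_*-\lambda| .
\end{equation}
So \eqref{eq:good} implies $|u(z)|\le Cr^3/\kappa$. Taking $r$ constant bounds the medians of $|u(z)|$ and $\|R(z)\|_2$ by $C/\kappa$. The function $\|R(z)\|_2$ is $C\kappa^{-2}$-Lipschitz in $\Xi$, and the gradient of $u(z)$ has norm at most $C\|R(z)\|_2/\kappa$. Gaussian concentration thus gives the crude bound $\|u(z)\|_{L^p}\le C\kappa^{-3}$. In the same way, $\|\lambda_1(H)_-\|_{L^2}\le C$.

Integrate the tail bounds over $r\le\kappa^{-2}/2$, and use the crude bounds on the remaining event, whose probability is smaller than any power of $\kappa$. This gives $\|u(z)\|_{L^p}\le C/\kappa$ and $\E\lambda_1(H)_-\le C\kappa$. By the Sudakov--Fernique inequality, with $\xi$ a standard Gaussian vector,
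\[
\E\lambda_1(H)+\|\psi\|_1\le\E\max_{\|x\|=1}\big(2\langle\xi,x\rangle-\langle x,\Psi^{-1}x\rangle\big)\le\E\langle\xi,\Psi\xi\rangle=\|\psi\|_1 .
\]
Hence $\E\lambda_1(H)\le0$, and $\E|\lambda_1(H)|\le C\kappa$.

\textbf{Step 3: The entries.}
Superscripts denote minors, with at most two indices removed. By interlacing, passing to such a minor changes $\tr R(z)$ by $O(1/\kappa)$ and $\|R(z_*)\|_2^2$ by $O(\eta^{-2})$. Let $\xi_i$ be the part of the $i$th column of $\Xi$ indexed by the minor in use. The Schur complement formula gives
\[
\frac1{R_{ii}}=\frac1{\psi_i}-\mathcal E_i,\qquad\mathcal E_i=\Xi_{ii}+\langle\xi_i,R^{(i)}\xi_i\rangle-\|\psi\|_1-z .
\]
Step 2 and the identity $\|R\|_2^2=|\Im\tr R|/|\Im z|$ show that $\|\mathcal E_i\|_{L^p}\le C/\kappa$.

Taking imaginary parts and using \eqref{eq:Harnack}, we get $|R_{ii}|^{-1}\ge c\kappa\|R^{(i)}(z_*)\xi_i\|^2$. For $r\ge C$, on the event \eqref{eq:good}, the matrix $\eta^2|R^{(i)}(z_*)|^2$ has norm at most one and trace at least $c\nu$. It is independent of $\xi_i$. So $\|R^{(i)}(z_*)\xi_i\|^2\ge c\nu/\eta^2$, and hence $|R_{ii}|\le C\kappa r$, with probability at least $1-C_pr^{-p}$. Since always $|R_{ii}|\le C/\kappa$, it follows that $\|R_{ii}\|_{L^p}\le C\kappa$.

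Now use $R_{ii}=\psi_i+\psi_i\mathcal E_iR_{ii}$ twice. This gives $\|R_{ii}\|_{L^p}\le C\psi_i$, and then $\|R_{ii}-\psi_i\|_{L^p}\le C\psi_i^2/\kappa$. The same argument applies to $R^{(i)}_{jj}$. For $i\ne j$, the identity
\[
R_{ij}=R_{ii}R^{(i)}_{jj}\big(\Xi_{ij}+\langle\xi_i,R^{(ij)}\xi_j\rangle\big)
\]
then gives $\|R_{ij}\|_{L^p}\le C\psi_i\psi_j/\kappa$.

Finally, $(R_{ij})$ has the same law as $(\sigma_i\sigma_jR_{ij})$, where the $\sigma_i$ are independent random signs. The Khintchine inequality for second-order chaos bounds the off-diagonal part of $\langle x,(R-\Psi)y\rangle$ as claimed. The triangle inequality bounds the diagonal part.
\end{proof}

We now parametrize by $a=\psi/\kappa$. Thus $\|a\|_3=1$ and $\kappa=1/\|a\|_2$. Write $X_a=H_\psi/\kappa$. The next lemma shows that small entries of $a$ hardly matter, even though they may determine $\kappa$.

\begin{lemma}\label{Le.Interp}
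Let $\Phi$ be a local observable. If $\|a\|_3=\|\tilde a\|_3=1$ and $\|a\|_2,\|\tilde a\|_2\ge1/\kappa_0$, then, padding with zeros,
\[
|\E\Phi(X_a)-\E\Phi(X_{\tilde a})|\le C_\Phi\sum_i|a_i^4-\tilde a_i^4| .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: An expansion in $\psi_i$.}
All spectral parameters below have the form $\kappa\zeta$, with $\zeta$ in a compact subset of $\C\setminus\R$. Let $\mathcal A$ be the algebra generated by the observables of $H/\kappa$ and the variables $\kappa u(z)$. Its elements have bounded moments. The gradient of $F\in\mathcal A$, defined by $dF=\tr(\nabla F\,dH)$, is a finite sum of terms $\widetilde FR(z)$ and $\widetilde F\kappa R(z)^2$ with $\widetilde F\in\mathcal A$. Gaussian integration by parts in $((z-H)R)_{ii}=1$ gives
\begin{equation}\label{eq:loop}
\E[FR_{ii}]=\psi_i\,\E F+\psi_i\,\E\big[F(u(z)-z)R+FR^2+2\nabla F\,R\big]_{ii}.
\end{equation}

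Call $Y=\int F_\zeta R(\kappa\zeta)\,d\mu(\zeta)$ \emph{standard} if $F_\zeta\in\mathcal A$ and $\mu$ is a complex measure of bounded variation with compact support in $\C\setminus\R$. By Cauchy's formula, a product of $j\ge2$ resolvents is $\kappa^{1-j}$ times a standard matrix with $F_\zeta=1$ and $\int d\mu=0$. So the bracket in \eqref{eq:loop} is $\kappa^{-1}$ times a standard matrix. Also $|\E Y_{ii}|\le C\psi_i$ for standard $Y$, by Lemma \ref{Le.GOE}. Three applications of \eqref{eq:loop} therefore give
\begin{equation}\label{eq:poly}
\E Y_{ii}=c_1\psi_i+c_2\psi_i^2+c_3\psi_i^3+O(\psi_i^4\kappa^{-3}),
\end{equation}
with coefficients that do not depend on $i$. In terms of $\alpha(Y)=\int F_\zeta\,d\mu$ and $\beta(Y)=\int\kappa\zeta F_\zeta\,d\mu$,
\[
c_1=\E\alpha(Y),\qquad c_2=\E\big[\tr Y-\|\psi\|_1\alpha(Y)-\beta(Y)\big].
\]
Note that $\int F_\zeta(\kappa\zeta-\lambda)^{-1}d\mu=-\alpha(Y)\lambda^{-1}-\beta(Y)\lambda^{-2}+O(\lambda^{-3})$ as $\lambda\to\infty$.

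Let $G=\sum_kF_kR(z_k)$ be the gradient of $H\mapsto\Phi(H/\kappa)$. Since $\Phi$ is local, $\sum_kF_kz_k^j=0$ identically for $j=0,1,2$. By \eqref{eq:loop}, $\E G_{ii}=\psi_i\E\widetilde G_{ii}$, where
\[
\widetilde G=\sum_k\big[F_k(u(z_k)-z_k)R(z_k)+F_kR(z_k)^2+2\nabla F_k\,R(z_k)\big].
\]
Because $\sum_k F_k=0$, the last two terms contribute neither to $\alpha$ nor to $\beta$. The first term gives $\alpha(\widetilde G)=\tr G$ and $\beta(\widetilde G)=\tr HG$. Apply \eqref{eq:poly} to the standard matrix $\kappa\widetilde G$. With $d_i=\psi_i^{-2}\E G_{ii}-\E\tr G$, we find numbers $b_1,b_2$ such that
\begin{equation}\label{eq:di}
d_i=b_1\psi_i+b_2\psi_i^2+O(\psi_i^3\kappa^{-4}),\qquad b_1=\sum_j\psi_jd_j-\E\tr HG .
\end{equation}

\textbf{Step 2: Interpolation.}
Let $a_i(s)^3=(1-s)a_i^3+s\tilde a_i^3$. Then $\|a(s)\|_3=1$, and $\kappa(s)\le\kappa_0$ because $\|a(s)\|_2^2$ is concave. We have $\dot\psi_i=\kappa\dot a_i+\psi_i\dot\kappa/\kappa$ and $\dot\kappa/\kappa=-\kappa\sum\psi_i\dot a_i$. By \eqref{eq:di}, for $0<s<1$,
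\begin{align*}
\frac d{ds}\E\Phi(X_{a(s)})&=\sum_i\dot\psi_id_i-\frac{\dot\kappa}\kappa\E\tr HG=\kappa\sum_i\dot a_i(d_i-b_1\psi_i)\\
&=b_2\kappa^3\sum_ia_i^2\dot a_i+O\Big(\sum_ia_i^3|\dot a_i|\Big).
\end{align*}
The first sum in the last line vanishes. Each $a_i(s)$ is monotone, so integration proves the lemma. The expectation is continuous at the endpoints, because an entry $a_i\to0$ decouples and sends one eigenvalue to $-\infty$, where the test functions vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th.Limit}]
By Lemma \ref{Le.GOE}, both $\lambda_1(X_a)$ and $\tr(1+X_a^2)^{-1}=\kappa|\Im u(\ii\kappa)|$ are bounded in $L^1$. So subsequential limits exist, and their top point is finite. If two sequences of decreasing vectors tend to the same $\ba$, then $\sum|a_i^4-\tilde a_i^4|\to0$, since the terms are at most $i^{-4/3}$. By Lemmas \ref{Le.Interp} and \ref{Le.Transfer}, the limit depends only on $\ba$. Every $\ba$ is reached by \eqref{eq:approx}, and continuity follows by a diagonal argument.

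It remains to show that $\Pb(\Lambda_1^\ba\ge x)>0$ for every $x$. This is known for the Tracy--Widom law, so let $a_1>0$. If $\lambda_1(H)<\kappa x$, then $Y=R^{(1)}(\kappa x)$ is positive definite and
\[
\langle\xi_1,Y\xi_1\rangle<\|\psi\|_1+C/\kappa-\Xi_{11}.
\]
When $Y\succ0$, we have $\tr Y\ge\Re\tr R^{(1)}(\kappa x+\ii\kappa)$ and $\|Y\|_2\ge\|R^{(1)}(\kappa x+\ii\kappa)\|_2$. By \eqref{eq:good} and \eqref{eq:Harnack}, with probability at least $1/2$ these right sides exceed $\|\psi\|_1-C/\kappa$ and $c/\kappa$, respectively. A positive Gaussian quadratic form exceeds its mean by any fixed number of standard deviations with probability bounded below. Indeed, every weak limit of standardized forms is unbounded above. Hence $\Pb(\lambda_1(H)\ge\kappa x)\ge c$, and the claim follows.
\end{proof}

\section{The comparison theorem}\label{sec:comparison}

\begin{proof}[Proof of Theorem \ref{Th.Comparison}]
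Choose $K$ so that the entries of $W^{(0)}$ and $W^{(t)}$ lie in $[-K,K]$, and $\Pb(|W_{ij}|\le K)\ge1/2$. All maxima below are over the points $z_k$.

\textbf{Step 1: Changing one entry.}
Fix a matrix with $\Theta\le1$. Put $r_i^4=\sum_{k,a}|R_{ai}(z_k)|^4$ and $q_i=\max|R_{ii}|+r_i^2/\sqrt\Theta$, so that $\sum q_i^2\le C$. For $i<j$, define
\begin{gather*}
\rho=\max|R_{ij}|+\max|R_{ii}R_{jj}|^{1/2},\qquad\ell=\max|R_{ij}|+\sqrt{q_iq_j},\\
d=\max|R_{ij}|+\max|(R_{ii}R_{jj})(z_k)-(R_{ii}R_{jj})(z_1)|^{1/2}.
\end{gather*}
Then
\begin{equation}\label{eq:sums}
d\le2\rho,\qquad\rho\le\min(\ell,2\Theta^{1/4}),\qquad\sum_{i<j}\ell^4\le C,\qquad\sum_{i<j}d^4\le C\Theta .
\end{equation}
Add $x\in\C$ to the entries $(i,j)$ and $(j,i)$. This multiplies the characteristic polynomial by $D=(1-xR_{ij})^2-x^2R_{ii}R_{jj}$, and it changes $R_{ab}$ by
\[
D^{-1}\big[x(1-xR_{ij})(R_{ai}R_{jb}+R_{aj}R_{ib})+x^2(R_{jj}R_{ai}R_{ib}+R_{ii}R_{aj}R_{jb})\big].
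\]
If $|x|\le1/(4\rho)$, then $|D-1|\le9/16$. The $\ell^4$ norm of the change over all $(a,b)$, and its $\ell^2$ norm over $a=b$, are then at most $C\sqrt\Theta(1+|x|\ell)^2$. Extend $\Theta$ analytically in $x$ by writing $R_{ab}(\bar z)$ for $\overline{R_{ab}(z)}$. For such $x$ we obtain
\begin{equation}\label{eq:growth}
|\Theta(x)|\le C\Theta(1+|x|\ell)^8,\qquad|\log D(z_k)-\log D(z_1)|\le C|x|d .
\end{equation}
Since $\sum c_k=0$, the change in each $\tr f$ is $\sum_kc_k(\log D(z_k)-\log D(z_1))$.

Choose $\delta_0\le1$ so that $\Theta\le\delta_0$ implies $2K\le1/(8\rho)$. Then choose $\delta_1\le\delta_0$ so that $\Theta\le\delta_1$ implies $\Theta(x)\le\delta_0$ for real $|x|\le2K$. Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $\chi(\theta)=1-\theta$ near $0$ and $\chi=0$ on $[\delta_1/2,\infty)$. Put $F=\chi(\Theta)\Phi$.

Apply Cauchy's estimate to \eqref{eq:growth} on circles of radius $1/(8\ell)$. For real $|x|\le1/(8\rho)$ and $1\le p\le4$, the $p$th derivatives of $\Theta$ and of $\tr f$ are at most $C(1+|x|)^8\Theta\ell^p$ and $C(1+|x|)d\ell^{p-1}$, respectively. Hence
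\begin{equation}\label{eq:F4}
|F^{(4)}(x)|\le C(1+|x|)^C\mathcal E_{ij},\qquad\mathcal E_{ij}=\Theta\ell^4+d\ell^3 .
\end{equation}
The term $d\ell^3$ can be omitted when $\Phi=1$. If $P$ is the cubic Taylor polynomial of $F$ at $x=0$, then
\begin{equation}\label{eq:Taylor}
|F(x)-P(x)|\le C(1+|x|)^C\mathcal E_{ij}\qquad\text{for all }x\in\R .
\end{equation}
Indeed, for $|x|>1/(8\rho)$ the left side is at most $C(1+|x|)^3(8\rho|x|)^8$, and $\rho^8\le16\Theta\ell^4$.

For a diagonal entry, $D=1-xR_{ii}$ and $R_{ab}$ changes by $xR_{ai}R_{ib}/D$. The same argument applies with $\rho=\max|R_{ii}|$, $\ell=q_i$ and $d=\max|R_{ii}(z_k)-R_{ii}(z_1)|$. It gives \eqref{eq:F4} for $F''$, and \eqref{eq:Taylor} for the affine Taylor polynomial, with $\mathcal E_{ii}=\Theta\ell^2+d\ell$. By \eqref{eq:sums} and H\"older's inequality,
\begin{equation}\label{eq:total}
\sum_{i\le j}\mathcal E_{ij}\le C\Theta^{1/4}\ \text{ in general},\qquad\sum_{i\le j}\mathcal E_{ij}\le C\Theta\ \text{ when }\Phi=1 .
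\end{equation}

\textbf{Step 2: Two interpolations.}
We pass from $A^G$ to $B+W^{(0)}$, and then to $A$. On the first path the noise entries are $\beta_{ij}+\sqrt{t(1-s)}\,\Xi_{ij}$. Here $\beta_{ij}$ equals $W^{(0)}_{ij}$ with probability $s$ and $W^{(t)}_{ij}$ otherwise, independently for $i\le j$. On the second path the entries are $\beta_{ij}$, equal to $W_{ij}$ with probability $s$ and to $W^{(0)}_{ij}$ otherwise.

Condition on all variables except $\beta_{ij}$, and regard $F$ as a function $F_{ij}$ of that variable. Then $\frac d{ds}\E F=\sum_{i\le j}\E X_{ij}$, where on the two paths, respectively,
\begin{align*}
X_{ij}&=\E F_{ij}(W^{(0)}_{ij})-\E F_{ij}(W^{(t)}_{ij})-\tfrac t2(1+\delta_{ij})\E F_{ij}''(\beta_{ij}),\\
X_{ij}&=\E F_{ij}(W_{ij})-\E F_{ij}(W^{(0)}_{ij}).
\end{align*}
These expectations are over the argument only, so $X_{ij}$ does not depend on the value of $\beta_{ij}$. Both expressions vanish on cubic polynomials if $i<j$, and on affine functions if $i=j$.

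Consider a value $|\beta_{ij}|\le K$. If the resulting matrix has $\Theta\le\delta_0$, then \eqref{eq:F4} and \eqref{eq:Taylor}, applied at that matrix, give $|X_{ij}|\le C\mathcal E_{ij}$. If it has $\Theta>\delta_0$, then $F_{ij}$ vanishes near $[-K,K]$, by the choice of $\delta_1$. In that case $X_{ij}\ge0$, since $F\ge0$. The values $|\beta_{ij}|\le K$ have probability at least $1/2$. Averaging over them, we obtain
\begin{equation}\label{eq:onesided}
\frac d{ds}\E[\chi(\Theta)\Phi]\ge-C\,\E\Big[\one_{\Theta\le\delta_0}\sum_{i\le j}\mathcal E_{ij}\Big].
\end{equation}

\textbf{Step 3: Conclusion.}
First take $\Phi=1$. We have $\Theta\one_{\Theta\le\delta_0}\le C(1-\chi(\Theta))$. So \eqref{eq:total}, \eqref{eq:onesided} and Gronwall's inequality give
\[
1-\E\chi(\Theta)\le C\big(1-\E\chi(\Theta(A^G))\big)\to0,
\]
uniformly along both paths. For general $\Phi$, the right side of \eqref{eq:onesided} therefore tends to zero. This gives $\E\Phi(A)\ge\E\Phi(A^G)-o(1)$. The same inequality for $1-\Phi$ completes the proof.
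\end{proof}

\begin{thebibliography}{99}
\bibitem[Ajanki et al.(2019)]{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261, 2019.
\bibitem[Alt et al.(2020)]{AEKS} J. Alt, L. Erd\H os, T. Kr\"uger and D. Schr\"oder. Correlated random matrices: band rigidity and edge universality. \emph{Ann. Probab.} 48, 2020. arXiv:1804.07744.
\bibitem[Baik et al.(2005)]{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem[Bandeira et al.(2023)]{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem[Bandeira et al.(2024)]{BCSvH} A. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. Preprint, 2024.
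\bibitem[Bao et al.(2026)]{BWZ} Z. Bao, D. Wang and Y. Zhu. Eigenvector distribution of random matrices under critical finite-rank deformations. arXiv:2605.30779.
\bibitem[Bhattacharya et al.(2026)]{BCH} B. Bhattacharya, A. Chakrabarty and R. S. Hazra. Outlier eigenvalues and eigenvectors of generalized Wigner matrices with finite-rank perturbations. arXiv:2601.10204.
\bibitem[Bloemendal and Vir\'ag(2013)]{BV1} A. Bloemendal and B. Vir\'ag. Limits of spiked random matrices I. \emph{Probab. Theory Related Fields} 156, 2013.
\bibitem[Bloemendal and Vir\'ag(2016)]{BV2} A. Bloemendal and B. Vir\'ag. Limits of spiked random matrices II. \emph{Ann. Probab.} 44, 2016.
\bibitem[Borodin and P\'ech\'e(2008)]{BP} A. Borodin and S. P\'ech\'e. Airy kernel with two sets of parameters in directed percolation and random matrix theory. \emph{J. Stat. Phys.} 132, 2008.
\bibitem[Bourgade et al.(2014)]{BEY} P. Bourgade, L. Erd\H os and H.-T. Yau. Edge universality of beta ensembles. \emph{Comm. Math. Phys.} 332, 2014.
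\bibitem[Dimitrov(2024)]{Dim} E. Dimitrov. Airy wanderer line ensembles. Preprint, 2024.
\bibitem[Ducatez et al.(2024)]{DGH} R. Ducatez, A. Guionnet and J. Husson. Large deviation principle for the largest eigenvalue of random matrices with a variance profile. Preprint, 2024.
\bibitem[Geng et al.(2026)]{GHLZ} R. Geng, Z. He, D.-Z. Liu and G. Zou. BBP transition for deformed inhomogeneous random matrices. arXiv:2610.24796.
\bibitem[Haagerup and Thorbj\o rnsen(2005)]{HT} U. Haagerup and S. Thorbj\o rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.
\bibitem[Huang and Landon(2019)]{HL} J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175, 2019.
\bibitem[Johansson(2001)]{Joh} K. Johansson. Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices. \emph{Comm. Math. Phys.} 215, 2001.
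\bibitem[Khorunzhy et al.(1996)]{KKP} A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 1996.
\bibitem[Knowles and Yin(2017)]{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 2017.
\bibitem[Landon and Yau(2017)]{LY} B. Landon and H.-T. Yau. Edge statistics of Dyson Brownian motion. arXiv:1712.03881.
\bibitem[Lee and Schnelli(2015)]{LS15} J. O. Lee and K. Schnelli. Edge universality for deformed Wigner matrices. \emph{Rev. Math. Phys.} 27, 2015.
\bibitem[Lee and Schnelli(2016)]{LS16} J. O. Lee and K. Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. \emph{Probab. Theory Related Fields} 164, 2016.
\bibitem[Lehner(1999)]{Leh} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.
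\bibitem[Liu and Zou(2026)]{LZ} D.-Z. Liu and G. Zou. Edge universality for inhomogeneous random matrices II: Markov chain comparison and critical statistics. arXiv:2604.20215.
\bibitem[Soshnikov(1999)]{Sosh} A. Soshnikov. Universality at the edge of the spectrum in Wigner random matrices. \emph{Comm. Math. Phys.} 207, 1999.
\bibitem[Tracy and Widom(1996)]{TW} C. Tracy and H. Widom. On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.} 177, 1996.
\bibitem[von Soosten and Warzel(2019)]{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.
\end{thebibliography}

\appendix
\section{Technical lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{Le.Stab}]
(a) An admissible matrix can be written as $X=M^{1/2}UM^{1/2}$ with $\|U\|\le(1-\delta/4)^{-1}$. This gives the norm bounds.

The operator $\mathcal F[Y]=M^{1/2}\cS[M^{1/2}YM^{1/2}]M^{1/2}$ is self-adjoint for the Hilbert--Schmidt product. Its nonzero spectrum is that of the map $\Omega\mapsto\cS[M\Omega M]$ on diagonal matrices. This map has nonnegative entries and sends $h$ to at most $(1-\delta)h$. So $\|\mathcal F\|\le1-\delta$.

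Put $D=\Omega-\cS[X_1\Omega X_2]$ and $Y=M^{1/2}\Omega M^{1/2}$. Then $Y=M^{1/2}DM^{1/2}+\mathcal F[U_1YU_2]$, and therefore $\|Y\|_2\le(2/\delta)\|M\|_2\|D\|$. Finally,
\[
\|\Omega\|\le\|D\|+C\|X_1\Omega X_2\|_1\le\|D\|+C\|M\|_2\|Y\|_2\le C\|D\| .
\]

(b) Let $x=c_1L$ and $Z=(M^{-1}-xh)^{-1}$. Recall that $M^{-1}\succeq L$. For a small constant $c_1$ we have $Z^{-1}\succeq(1-\delta/8)M^{-1}$ and $Z-M\preceq x(1+Cc_1)MhM$, so $\cS[Z-M]\preceq x(1-\delta/2)h$. Hence, for a small constant $\epsilon$,
\[
\Re y-B-\cS[Z]\succeq Z^{-1}\qquad\text{when }\Re y>w-4\epsilon L .
\]
Define $M_0=0$ and $M_{k+1}=(y-B-\cS[M_k])^{-1}$. If $\Re X\succ0$, then $\Re(X^{-1})\preceq(\Re X)^{-1}$. So, by induction, $\Re M_k\preceq Z$ and $\Re M_{k+1}^{-1}\succeq Z^{-1}$. The $M_k$ are thus analytic and uniformly bounded on the half-plane. They converge for large real $y$ by contraction, and everywhere by Vitali's theorem. The limit $M(y)$ solves the equation and satisfies the first bound.

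The diagonal matrix $\Omega(y)=M(y)^{-1}-M^{-1}$ satisfies $\Omega-\cS[M\Omega M(y)]=y-w$, so (a) gives the second bound. Now differentiate $\Omega=y-w-\cS[M(y)-M]$ three times, using $M'(y)=-M(y)\Omega'M(y)$. By (a) and H\"older's inequality, we get in turn
\[
\|\Omega'\|\le C,\qquad\|\Omega''\|\le C\|M\|_3^3,\qquad\|\Omega'''\|\le C(\|M\|_4^4+\|M\|_3^6).
\]
The same bounds hold for $\|M'\|_1$, $\|M''\|_1$ and $\|M'''\|_1$. It remains to note that $\|M\|_3^6\le\|M\|_2^2\|M\|_4^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Le.Sub}]
(a) Write $\overline R=\E R(y)$ and $D=\|\overline R-M(y)\|_1$. For fixed $N$, the quantity $D$ is continuous in $y$ and tends to zero as $\eta\to\infty$. By continuity, it suffices to prove the two bounds under the assumption $D\le1$.

Since $|m'|\le C$ and $m$ is real on the real axis, $\E\|R\|_2^2=|\Im\tr\overline R|/\eta\le C$. The gradient of $\|R\|_2^2$ has norm at most $C\|R\|_2$, so the Poincar\'e inequality gives $\E\|R\|_2^4\le C$. Put $\Omega=\cS[\overline R-M(y)]$ and
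\[
\widetilde M=(y-B-\cS[\overline R])^{-1}=(M(y)^{-1}-\Omega)^{-1}.
\]
This matrix is admissible for large $L$, because $\|\Omega\|\le C$ and $M^{-1}\succeq L$. For $\|T\|\le1$ and $Y=RT\widetilde M$, the resolvent identity gives
\[
\tr T(\overline R-\widetilde M)=\sum_{i\ne j}\E W_{ij}Y_{ji}-\E\tr\cS[\overline R]Y .
\]

We expand $\E W_{ij}Y_{ji}$ in the entry $W_{ij}$. The main term is $s_{ij}\E(R_{jj}Y_{ii}+R_{ji}Y_{ji})$. To bound the remainder, put $\rho_i=\|Re_i\|$ and $\sigma_i=\|Ye_i\|$. By the resolvent identity, a bounded change of $W_{ij}$ multiplies these norms by at most $C$. It changes $R_{ij}$ by $O(\rho_i\rho_j)$ and $Y_{ji}$ by $O(\rho_j\sigma_i)$. Uniformly over such changes, the second derivative of $Y_{ji}$ is therefore at most
\[
C(|R_{ij}|+\rho_i\rho_j)(|Y_{ji}|+\rho_j\sigma_i).
\]
Summing over $i,j$ with the Cauchy--Schwarz inequality, we obtain
\[
\tr T(\overline R-\widetilde M)=\sum_i\E\big[\cS[R-\overline R]_{ii}Y_{ii}\big]+O\big(\E(1+\|R\|_2)^3\|Y\|_2\big).
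\]
Here $\|Y\|_2\le\|R\|_4\|\widetilde M\|_4\le C\|R\|_2^{1/2}\eta^{-1/2}L^{-1}$. By the Poincar\'e inequality, $\Var\cS[R]_{ii}\le C\eta^{-2}$ and $\Var Y_{ii}\le C\eta^{-2}\|\widetilde Me_i\|^2\,\E\rho_i^2$. So the sum of covariances is $O(\eta^{-2})$. We have shown that
\[
\|\overline R-\widetilde M\|_1\le C(\eta^{-2}+L^{-1}\eta^{-1/2}).
\]
Now $\widetilde M-M(y)=\widetilde M\Omega M(y)$, so $\Omega-\cS[\widetilde M\Omega M(y)]=\cS[\overline R-\widetilde M]$. By Lemma \ref{Le.Stab}(a), the same bound holds for $\|\Omega\|$, and hence for $D$.

(b) Let $x\ge w-3\epsilon L$ and $\eta\ge L^{9/10}$. By Lemma \ref{Le.Stab}(b), $\Im m(x+\ii\eta)/\eta=m'(x)+O(\eta^2L^{-4})$. So (a) gives
\begin{equation}\label{eq:fourth}
\E\|R(x+\ii\eta)\|_4^4\le C\eta^{-2}\,\E\big[\|R(x+\ii\eta)\|_2^2-\|R(x+2\ii\eta)\|_2^2\big]\le CL^{-4}.
\end{equation}
Cover $I=[w-3\epsilon L,w-2\epsilon L]$ by intervals of length $L^{9/10}$. By \eqref{eq:fourth}, the expected number of eigenvalues in $I$ is $O(L^{-3/10})$.

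This holds uniformly for the matrices $A_s=B+(1-s)\cS[M]+\sqrt s\,W$, $0\le s\le1$, because they are $L$-subcritical with the same $w$, $M$ and $h$. Also $\Var\lambda_1(A_s)\le C$ by the Poincar\'e inequality. Hence, for large $L$, the continuous function $s\mapsto\E\lambda_1(A_s)$ never equals the midpoint of $I$. It starts at $\lambda_1(w-M^{-1})\le w-L$, so it stays below that midpoint. This proves the first claim. On that event $\|R(w)\|_4\le C\|R(w+\ii L)\|_4$, so \eqref{eq:fourth} proves the second.

(c) Let $F(\zeta)=L(\tr R-m)(w+L\zeta)$. By (b), this function is analytic on $|\zeta|<2\epsilon$ w.h.p., and $F'''$ is tight in the supremum norm on smaller discs. For fixed nonreal $\zeta$, part (a) gives $\E F(\zeta)\to0$. The Poincar\'e inequality and \eqref{eq:fourth} give $\Var F(\zeta)\to0$. So $F$ itself is tight on smaller discs, and every limit point vanishes identically.

(d) Let $y=w+\ii L$. We have $\|R(y)-R(w)\|_2=O_p(1/L)$ by (b), and $\|M(y)-M\|_2\le C/L$ by Lemma \ref{Le.Stab}. Also $\sum_i\Var R_{ii}(y)\le C\,\E\sum_i\rho_i^4\le CL^{-4}$. Part (a) completes the proof.
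\end{proof}

\begin{proof}[Proof of Lemma \ref{Le.Transfer}]
By tightness and Fatou's lemma, $\Lambda_k\to-\infty$ almost surely. Let $x\in\R$ not be an atom of any $\Lambda_k$. Then the inverse distance from $x$ to the spectrum of $X_N$ is asymptotically tight, and hence so is $\tr(X_N-x)^{-4}$. With $f_*$ from \eqref{eq:kernels},
\[
\tr f_*\big((X_N-x)/\eta\big)\le C\eta^4\tr(X_N-x)^{-4}.
\]
This tends to zero in probability as $N\to\infty$ and then $\eta\to0$. By hypothesis, the same is true for $Y_N$.

For both sequences, the number of eigenvalues above $x$ is therefore approximated in probability by the trace of $\vartheta((\cdot-x)/\eta)$. Using the hypothesis again, these counts, taken at finitely many such $x$, have the same joint limit law for $X_N$ and $Y_N$. This proves the lemma.
\end{proof}

\end{document}
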